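\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\xiB}{\widehat\xi_{B,K}}
\newcommand{\xiL}{\underline\xi}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Resolution Limit of Ranks: Exact Minimax Risk for\\ Chatterjee's Correlation under Rough Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

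\begin{abstract}
Chatterjee's estimator and its blockwise refinement BRACE are dominated by bias when the conditional law of the response varies quickly.
We determine how much of this error is unavoidable when the margins are continuous and otherwise unknown.
The coefficient $\xi$ is the total mass of a spectrum over frequencies in the predictor.
At a signal level $r_n\to0$ with $\sqrt n\,r_n\to\infty$, neighbourhoods of two rescaled spectra can be distinguished if and only if an explicit cosine transform separates the spectra on $[0,2]$.
Exact minimax risks follow.
On a Sobolev class of smoothness $s<1/4$ and size $L$, the minimax root-mean-square error is asymptotic to $\frac12\beta_s^2L\{(\frac12-2s)n\log n\}^{-2s}$, where $\beta_s$ is a weighted Chebyshev constant.
A signed combination of lagged rank statistics attains this constant.
On essentially band-limited classes the risk has a closed form.
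We also construct a finite-sample lower confidence bound that needs no smoothness. At these signal levels, it gives the best possible worst-case guarantee for every limiting spectrum.
\end{abstract}

\section{Introduction}
Chatterjee's correlation measures how much the conditional law of a response changes with a predictor \citep{dette2013,chatterjee2021}. Throughout, the data are $n$ iid copies of a real pair $(X,Y)\sim P$ with continuous margins. With $U=F_X(X)$, $V=F_Y(Y)$ and $G_u(v)=\Pp(V\le v\mid U=u)$, Parseval's identity gives
\begin{equation}
\xi=6\int_0^1\Var\{G_U(v)\}\,dv=\sum_{k\ne0}\xi_k,
\qquad
\xi_k=6\int_0^1\Big|\int_0^1G_u(v)e^{-2\pi iku}\,du\Big|^2dv .
\label{eq:spectrum}
\end{equation}
We call $(\xi_k)$ the spectrum of the dependence.

\citet{ngou2026} split the error of their block estimator, BRACE, into three parts. The first is the efficient first-order term, which cannot be avoided. The second comes from finite replication, and they remove it by letting the blocks grow. The third comes from treating nearby observations as replicates. It is negligible when $u\mapsto G_u$ is H\"older with exponent above $1/4$, but it can dominate the other two for rougher or more oscillatory dependence. We determine how much of this third part any estimator must pay.

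The answer rests on an exact description of what the sample reveals about the spectrum. Take a signal level $r_n\to0$ such that $\Lambda_n=\log(\sqrt n\,r_n)\to\infty$. Among distributions with $\xi=O(r_n)$, local averages of the function
\begin{equation}
\omega\longmapsto\frac1{r_n}\sum_{k\neq0}\xi_k\Big\{1-\cos\Big(\omega\,\frac{n\Lambda_n}{2\pi|k|}\Big)\Big\},
\qquad 0\le\omega\le2,
\label{eq:visible}
\end{equation}
can be estimated consistently from the ranks. No further weakly continuous feature of the rescaled spectrum can be estimated uniformly by any procedure (Theorem~\ref{thm:resolution}). The argument of the cosine is proportional to the period $1/|k|$, and the endpoint $2$ is exact.

Estimation of $\xi$ thus reduces to a noiseless extremal problem (Theorem~\ref{thm:general}). For the Sobolev class $\sum_k|2\pi k|^{2s}\xi_k\le L$ with $0<s<1/4$, we obtain
\[
\inf_{\widehat\xi}\sup_P\{\E_P(\widehat\xi-\xi)^2\}^{1/2}
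=\{1+o(1)\}\,\frac{\beta_s^2L}{2\{(\frac12-2s)\,n\log n\}^{2s}},
\]
where $\beta_s$ is defined in \eqref{eq:beta} (Theorem~\ref{thm:sobolev}). The optimal estimator combines lagged rank differences with weights of both signs. No nonnegative average of rank differences attains even the order of this risk. The same reduction shows how much of $\xi$ can be certified without any smoothness assumption (Theorem~\ref{thm:lower}).

Three lines of work bear on these results. The first concerns estimators of $\xi$. \citet{linhan2022} proved a central limit theorem for Chatterjee's statistic under dependence, and \citet{auddy2024} found its detection thresholds under smoothness conditions. \citet{linhan2023} and \citet{azadkia2026} improved power with more neighbours and with kernels. \citet{klein2024} averaged lagged statistics to estimate a Sobol functional efficiently, and \citet{dettehan2026} obtained efficient estimators of $\xi$ by cross-fitting. These efficiency results concern the regime in which the bias is $o(n^{-1/2})$.

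The second concerns functionals that cannot be estimated at the root-$n$ rate. For quadratic functionals, the classical rate below $s=1/4$ is $n^{-4s/(4s+1)}$ \citep{bickel1988}, and \citet{donoho1990} found exact constants among quadratic estimators. For a residual variance, the same rate holds when the design density is bounded above and below \citep[see][]{aronow2026}, while an equispaced design gives $n^{-2s}$ \citep{wang2008}. The faster rate uses distances between design points, which an arbitrary margin hides. In other problems, polynomial approximation and moment matching yield logarithmic gains \citep{lepski1999,valiant2011,wu2016}, and \citet{cai2011} obtained a sharp risk involving Bernstein's constant. We use this duality, together with the modulus-of-continuity viewpoint of \citet{donoho1991} and \citet{polyanskiy2019}.

The third is closest to our estimator. \citet{shapiro1960} showed that the lag covariances of a Poisson-sampled stationary process determine its spectrum through a Laguerre expansion. \citet{masry1980} constructed consistent spectral estimators when the sampling times are unknown. Our weights are damped Laguerre coefficients. The main new step is a converse that matches them exactly. We construct priors under which the moments of every order are bounded analytic functions of the period in one common strip. Consequently, in the worst case, higher-order rank patterns add nothing to pairwise differences.

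\section{Signed lag estimation}
\label{sec:method}
Sort the sample by $X$. Let $(U_i,V_i)$ and $R_i$ be the probability-scale pair and the response rank in position $i$, with indices read modulo $n$. For $n\ge4$, put $J=\lfloor\min\{(\log n)^2,\sqrt n/2\}\rfloor$ and
\[
\widehat c_j=1-\frac3{n(n+1)}\sum_{i=1}^n|R_i-R_{i+j}|,\qquad j=1,\dots,J.
\]
Up to $O(1/n)$, $\widehat c_1$ is Chatterjee's estimator. The BRACE estimator $\xiB$ is the average of $1-3|R_i-R_j|/(n+1)$ over all pairs inside consecutive blocks of $K$ positions; we discard an incomplete last block. Averaging $\xiB$ over cyclic shifts of the blocks gives a convex combination of the first $K-1$ lags. We shall drop the convexity.

The distance between positions $i$ and $i+j$ is approximately a Gamma$(j)$ variable divided by $n$. This suggests that $\widehat c_j$ estimates
\[
c_j=\sum_{k\ne0}\xi_k\re(1-i\lambda_k)^{-j},\qquad \lambda_k=2\pi|k|/n .
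\]
\begin{proposition}[Lag concentration]
\label{prop:lag}
For every $P$, $1\le j\le J$ and $x\ge1$,
\[
\Pp\big(|\widehat c_j-c_j|>19jx/\sqrt n\big)\le4e^{-2x^2}.
\]
\end{proposition}

To see which spectral averages the lags can reproduce, write $z=(1-i\lambda)^{-1}$. Then $z/(1-z)=i/\lambda$, so
\[
\cos(\omega\Lambda/\lambda)=\re\exp\{-\omega\Lambda z/(1-z)\}.
\]
The exponential is a Laguerre generating function, and its modulus on the unit disc is at most $e^{\omega\Lambda/2}$. Using its Taylor coefficients as lag weights should therefore give a stochastic error of about $e^{\omega\Lambda/2}/\sqrt n$. For $\omega<2$ this is $o(r_n)$ under the following normalization.

\begin{condition}[Signal level]
\label{cond:signal}
The positive sequence $r_n$ satisfies $r_n\to0$ and $\Lambda_n=\log(\sqrt n\,r_n)\to\infty$.
\end{condition}

Let $\cF$ be the set of functions $f(t)=\int\cos(\omega t)\gamma(\omega)\,d\omega$, where $\gamma$ is real, integrable and supported in a compact subset of $[0,2)$. With $f(\infty)=0$, each such $f$ is continuous on $[0,\infty]$. We write $\|\cdot\|_2$ for the $L_2$ norm under the sampling law.

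\begin{proposition}[Signed weights]
\label{prop:weights}
Suppose $\Lambda_n\to\infty$. Let $f\in\cF$, with $\gamma$ supported in $[0,2\rho^2]$ for some $0<\rho<1$. There are real weights $w_j=w_{n,j}$ with $|w_j|\le C_{f,\rho}\,e^{\rho\Lambda_n}\rho^j$ such that
\[
q_n(\lambda)=f(0)-\sum_{j\ge1}w_j\re(1-i\lambda)^{-j},
\qquad
T_n(f)=\sum_{j=1}^Jw_j\widehat c_j
\]
have the following properties.
\begin{enumerate}
\item[(a)] $\sup_{\lambda\ge0}|q_n(\lambda)-f(\Lambda_n/\lambda)|\to0$.
\item[(b)] If $0<s<1/2$ and $0\le f(t)\le At^{-2s}$ for $t>0$, then for $\lambda\ge0$,
\[
0\le q_n(\lambda)\le A\{1+(1-\rho)^{2s}/\cos(\pi s)\}(\lambda/\Lambda_n)^{2s}.
\]
\item[(c)] $\sup_P\big\|T_n(f)-\sum_k\xi_k\{f(0)-q_n(\lambda_k)\}\big\|_2=o(r_n)$.
\end{enumerate}
\end{proposition}
The weights do not depend on the data. Given the weights, $T_n(f)$ takes $O(n\log^2n)$ operations. All proofs are in the appendices.

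\section{Resolution limit and minimax risk}
\label{sec:resolution}
We index the spectrum by rescaled period and define
\[
\mu_{n,P}=\frac1{r_n}\sum_{k\ne0}\xi_k\,\delta_{n\Lambda_n/(2\pi|k|)} .
\]
Its total mass is $|\mu_{n,P}|=\xi/r_n$. We work with finite measures on the compact interval $[0,\infty]$, with the weak topology and a metric $d$ that generates it. The limiting form of \eqref{eq:visible} is the continuous function
\[
\Phi_\mu(\omega)=\mu\{\infty\}+\int_{[0,\infty)}(1-\cos\omega t)\,d\mu(t).
\]
Write $\mu_0\sim\mu_1$ if $\Phi_{\mu_0}=\Phi_{\mu_1}$ on $[0,2]$. Describing an equivalence class is a continuation problem of the kind studied by \citet{krein1940}. Since
\[
I_f(\mu):=\int\{f(0)-f\}\,d\mu=\int\gamma(\omega)\Phi_\mu(\omega)\,d\omega ,
\]
we have $\mu_0\sim\mu_1$ exactly when the weakly continuous functionals $I_f$, $f\in\cF$, agree on the two measures. By Proposition~\ref{prop:weights}(a) and (c), for every constant $C$,
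\begin{equation}
\sup_{P:\ \xi\le Cr_n}\|T_n(f)/r_n-I_f(\mu_{n,P})\|_2\to0 .
\label{eq:learn}
\end{equation}

The next theorem shows that these functionals exhaust the information. For sets of measures $\cU_0,\cU_1$, put
\[
\err_n(\cU_0,\cU_1)=\inf_\phi\Big\{\sup_{P:\,\mu_{n,P}\in\cU_0}\E_P\phi+\sup_{P:\,\mu_{n,P}\in\cU_1}\E_P(1-\phi)\Big\}.
\]
The infimum is over all $[0,1]$-valued tests based on the raw sample. The suprema include all continuous margins.

\begin{theorem}[Resolution limit]
\label{thm:resolution}
Assume Condition~\ref{cond:signal}, and let $\mu_0,\mu_1$ be finite measures on $[0,\infty]$.
\begin{enumerate}
\item[(a)] If $\mu_0\not\sim\mu_1$, they have neighbourhoods $\cU_0,\cU_1$ with $\err_n(\cU_0,\cU_1)\to0$. A test based on one statistic $T_n(f)$ achieves this.
\item[(b)] If $\mu_0\sim\mu_1$, then $\err_n(\cU_0,\cU_1)\to1$ for all neighbourhoods $\cU_0$ of $\mu_0$ and $\cU_1$ of $\mu_1$.
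\item[(c)] Suppose in (b) that both measures are carried by $(0,\infty)$ and satisfy $\int t^{-2s}d\mu_i<1$, where $0<s<1/2$. Then the conclusion persists when each $\cU_i$ is intersected with $\{\mu:\int t^{-2s}d\mu\le1\}$.
\end{enumerate}
\end{theorem}

In the limit, one observes the equivalence class of the spectrum without noise. The error in estimating $\xi$ is then determined by the range of total masses within a class. For a set $\mathcal P$ of distributions and a set $\cM$ of measures, define
\[
\cR_n(\mathcal P)=\inf_{\widehat\xi}\sup_{P\in\mathcal P}\|\widehat\xi-\xi\|_2,
\qquad
W(\cM)=\sup\{|\mu_1|-|\mu_0|:\mu_0,\mu_1\in\cM,\ \mu_0\sim\mu_1\},
\]
where the infimum is over all estimators.

\begin{theorem}[Minimax risk of a spectral class]
\label{thm:general}
Assume Condition~\ref{cond:signal}. Let $\cM$ be nonempty and weakly compact, and put $\mathcal P_{n,\delta}=\{P:d(\mu_{n,P},\cM)<\delta\}$. Then
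\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Big|\frac{\cR_n(\mathcal P_{n,\delta})}{r_n}-\frac{W(\cM)}2\Big|=0,
\]
and rank estimators attain the limit. If $\cM$ consists of the measures of mass at most one carried by $[\tau,\infty]$, where $\tau>0$, then $W(\cM)=1/\cosh^2\tau$.
\end{theorem}
The last class describes distributions with $\xi\le r_n$ whose spectrum lies in the band $2\pi|k|\le\Omega_n=n\Lambda_n/\tau$, up to a vanishing fraction of $r_n$. In the sense of the theorem, their minimax risk is
\[
\frac{r_n}{1+\cosh\{n\log(nr_n^2)/\Omega_n\}} .
\]
As $\tau$ decreases from $\infty$ to $0$, this formula traces the whole transition from negligible relative error to the risk $r_n/2$ of the best constant estimator.

\subsection{Sobolev classes}
For $0<s<1/2$, let
\[
\cS(s,L)=\Big\{P:\sum_{k\ne0}|2\pi k|^{2s}\xi_k\le L\Big\}.
\]
Write $d_2^2(u,u')=\int_0^1\{G_u(v)-G_{u'}(v)\}^2dv$, as in \citet{ngou2026}. With addition modulo one, the sum above is a constant multiple of $\int_0^\infty y^{-1-2s}\int_0^1d_2^2(u,u+y)\,du\,dy$. It is finite under their H\"older condition with any exponent larger than $s$. The constant in the risk is
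\begin{equation}
\beta_s=\inf_\psi\ \sup_{t>0}\,t^s|\psi(t)|,
\label{eq:beta}
\end{equation}
where $\psi$ ranges over the even real entire functions of exponential type at most one with $\psi(0)=1$. Lemma~\ref{lem:pair} shows that $0<\beta_s\le1$ and expresses $\beta_s$ as a limit of finite Chebyshev problems.

\begin{theorem}[Exact Sobolev risk]
\label{thm:sobolev}
Fix $0<s<1/2$. If $L_nn^{1/2-2s}\to\infty$ and $L_n=o\{(n\log n)^{2s}\}$, then
\[
\cR_n\{\cS(s,L_n)\}=\{1+o(1)\}\,\frac{\beta_s^2L_n}{2\{n\log(L_nn^{1/2-2s})\}^{2s}} .
\]
This includes every fixed $L>0$ when $s<1/4$. For each $\epsilon>0$, some statistic $T_n(f)$ plus a deterministic shift has maximum risk at most $1+\epsilon+o(1)$ times the minimax risk.
\end{theorem}
The two conditions on $L_n$ cover the whole range between root-$n$ estimation and inconsistency. If $L_nn^{1/2-2s}$ is bounded, then $\widehat c_1$ is root-$n$ consistent, because $0\le\xi-c_1\le L_nn^{-2s}$. If $L_n\ge c(n\log n)^{2s}$, applying the theorem to smaller classes shows that the risk stays away from zero.

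\begin{proposition}[Comparison with nonnegative averaging]
\label{prop:positive}
Let $\widehat\xi=1-3\sum_{i<j}p_{ij}|R_i-R_j|/(n+1)$, with deterministic weights $p_{ij}\ge0$ summing to one. For a universal constant $C$,
\[
\sup_{P\in\cS(s,L)}\|\widehat\xi-\xi\|_2\ge(1-1/\pi)\min\{1/4,\,L(2\pi n)^{-2s}\}-Cn^{-1/2}.
\]
\end{proposition}
This applies to Chatterjee's estimator and to BRACE with any deterministic block size. Under the conditions of Theorem~\ref{thm:sobolev}, the ratio of their maximum risk to the minimax risk tends to infinity.

\section{Assumption-free regime}
\label{sec:free}
Mass at $t=0$ does not affect $\Phi_\mu$, so an equivalence class contains measures of arbitrarily large mass. Its smallest mass,
\[
\underline m(\mu)=\min\{|\mu'|:\mu'\sim\mu\},
\]
is attained by compactness, and is the natural target for a lower confidence bound. Following the principle of \citet{donoho1988}, we minimize over the spectra that fit the data. For $x\ge1$, call a finite measure $\nu$ on $[0,\infty)$ \emph{feasible} if
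\[
\Big|\widehat c_j-\int\re(1-i\lambda)^{-j}\,d\nu(\lambda)\Big|\le\frac{19j^2x}{\sqrt n},\qquad j=1,\dots,J.
\]
Define $\xiL(x)=1\wedge\inf\{|\nu|:\nu\text{ feasible}\}$, with $\inf\emptyset=\infty$. This linear program uses neither $r_n$ nor a smoothness class.

\begin{theorem}[Optimal lower confidence bound]
\label{thm:lower}
Fix $x\ge1$ and $0<\alpha<1$.
\begin{enumerate}
\item[(a)] For every $P$ and $n\ge4$, $\Pp\{\xiL(x)\le\xi\}\ge1-5e^{-2x^2}$.
\item[(b)] If $r_n\le1$, $\Lambda_n\to\infty$ and $\mu_{n,P_n}\to\mu$, then $\xiL(x)/r_n\ge\underline m(\mu)-o_p(1)$ under $P_n$.
\item[(c)] Assume Condition~\ref{cond:signal}. Let $\widetilde\xi_n$ be any statistics with $\Pp(\widetilde\xi_n\le\xi)\ge1-\alpha$ for every $P$. For every $\mu$ there are $P_n$ with $\mu_{n,P_n}\to\mu$ such that, for all $\epsilon>0$,
\[
\limsup_{n\to\infty}\Pp_{P_n}\{\widetilde\xi_n/r_n>\underline m(\mu)+\epsilon\}\le\alpha .
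\]
\end{enumerate}
\end{theorem}
Thus one statistic gives the best guarantee for all limiting spectra at once. Part (b) also covers strong dependence. For example, let $X$ be uniform and let $Y$ be the fractional part of $k_nX$, for integers $k_n$ with $k_n/n\to\infty$ and $k_n=o(n\log n)$. Most periods then contain no observation, and Chatterjee's estimator tends to zero. With $r_n=1$ we have $\mu=\delta_\infty$, so $\xiL(x)$ tends to the true value $\xi=1$.

The bound can also protect BRACE against roughness at no first-order cost.

\begin{proposition}[Safeguarded BRACE]
\label{prop:safe}
Let $2\le K=K_n\le\sqrt n$, $x_n=\sqrt{\log n}$, and
$\widehat\xi^*=\max\{\xiB,\ \xiL(x_n)-x_n/\sqrt n\}$.
If $\xiB-\xi=O_p(n^{-1/2})$, then $\Pp(\widehat\xi^*=\xiB)\to1$. For every fixed $0<s<1/4$ and $L>0$,
\[
\sup_{P\in\cS(s,L)}\|\widehat\xi^*-\xi\|_2\le\{2+o(1)\}\,\cR_n\{\cS(s,L)\}.
\]
\end{proposition}
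In particular, $\widehat\xi^*$ is efficient wherever BRACE is, and it has the same limit law under independence.

\section{Discussion}
Part of the approximation error of local rank averaging can be removed by signed weights. The remainder is an identification error, because spectra with the same transform on $[0,2]$ can have different masses. This error determines both the exact minimax risk and the amount of dependence that can be certified.

The lower bounds are worst-case statements over distributions with approximately a given spectrum. At a particular distribution, other rank patterns may carry more information. For rank procedures the bounds hold with a uniform predictor. For general procedures they use very irregular predictor margins, and they need not hold if the design density is known or bounded above and below. The exact converse requires $r_n\to0$, and we do not determine the constant when $L_nn^{1/2-2s}$ stays bounded. The gains are logarithmic and the constants in the linear program are conservative, so we make no claim about performance at moderate sample sizes.

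\appendix
\section{Proofs for Section~\ref{sec:method}}
Throughout the appendices, $\Lambda=\Lambda_n$ and $\sinc t=(\sin t)/t$. Put $g(u)=2\int_0^1G_u(1-G_u)\,dv$, so that $\xi=1-3\E g(U)$. Given the predictors, the $V_i$ are independent with distribution functions $G_{U_i}$. As in \citet{ngou2026}, for $i\ne j$,
\begin{equation}
\E(|V_i-V_j|\mid U_1,\dots,U_n)=\int_0^1(G_{U_i}+G_{U_j}-2G_{U_i}G_{U_j})\,dv=\frac{g(U_i)+g(U_j)}2+d_2^2(U_i,U_j).
\label{eq:pair}
\end{equation}
Let $D_n$ be the Kolmogorov distance between the empirical law of the $V_i$ and the uniform law. Since $R_i/(n+1)$ lies between $(R_i-1)/n$ and $R_i/n$, the Dvoretzky--Kiefer--Wolfowitz--Massart inequality gives
\begin{equation}
\max_i|R_i/(n+1)-V_i|\le D_n,\qquad \Pp(D_n>x/\sqrt n)\le2e^{-2x^2}.
\label{eq:dkw}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lag}]
Put $\widetilde c_j=1-3n^{-1}\sum_i|V_i-V_{i+j}|$, so that $|\widehat c_j-\widetilde c_j|\le6D_n$. Deleting one observation from the cycle removes $j+1$ lag-$j$ pairs and creates $j$ new ones. Replacing one observation therefore changes $\widetilde c_j$ by at most $3(2j+1)/n\le9j/n$. By McDiarmid's inequality, $|\widetilde c_j-\E\widetilde c_j|\le9jx/\sqrt n$ except with probability $2e^{-2x^2}$.

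The cyclic distance from a given observation to its $j$th successor is a variable $B_j\sim\mathrm{Beta}(j,n-j)$, independent of the location of that observation. Also, $3\int_0^1d_2^2(u,u+y)\,du=\sum_k\xi_k(1-\cos2\pi ky)$. Hence \eqref{eq:pair} gives
\[
\E\widetilde c_j=\sum_k\xi_k\E\cos(\lambda_k\,nB_j).
\]
The density of $nB_j$ at $y$ is at most $e^{(j+1)y/n}$ times the Gamma$(j)$ density. Since $j\le\sqrt n/2$, the $L_1$ distance between the two densities is at most
\[
2\big[\{1-(j+1)/n\}^{-j}-1\big]\le4j(j+1)/n\le4j/\sqrt n .
\]
The Gamma$(j)$ characteristic function is $(1-i\lambda)^{-j}$ and $\xi\le1$, so $|\E\widetilde c_j-c_j|\le4j/\sqrt n$. The claim follows from \eqref{eq:dkw} and $6x+9jx+4j\le19jx$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
For $|z|<1/\rho$, define
\[
F(z)=\int\exp\Big(-\frac{\omega\Lambda z}{1-\rho z}\Big)\gamma(\omega)\,d\omega=\sum_{j\ge0}F_jz^j .
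\]
The coefficients are real and $F_0=f(0)$. On this disc $\re\{z/(1-\rho z)\}>-1/(2\rho)$, so Cauchy's estimate gives $|F_j|\le\|\gamma\|_1e^{\rho\Lambda}\rho^j$. With $z=(1-i\lambda)^{-1}$, set
\[
q_n(\lambda)=(1-|z|^2)\re F(z)=\frac{\lambda^2}{1+\lambda^2}\re F(z).
\]
We have $|z|^2=\re z$, and hence $|z|^2z^j=(z^{j+1}+|z|^2z^{j-1})/2$ for $j\ge1$. By induction, $|z|^2\re z^j$ is a convex combination of $\re z,\dots,\re z^{j+1}$, with coefficients free of $\lambda$. Therefore $f(0)-q_n=\sum_{j\ge1}w_j\re z^j$ with $|w_j|\le|F_j|+\sum_{l\ge j-1}|F_l|$. This is the stated bound on the weights.

Put $\eta=1-\rho$, so that $z/(1-\rho z)=1/(\eta-i\lambda)$. The function $\zeta\mapsto e^{-\omega\Lambda/\zeta}$ is bounded and analytic on $\re\zeta>0$. Poisson's formula for this half-plane gives
\[
q_n(\lambda)=\frac{\lambda^2}{1+\lambda^2}\,\E f\Big(\frac{\Lambda}{|\lambda+\eta Z|}\Big),
\]
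where $Z$ is standard Cauchy. The map $y\mapsto f(1/|y|)$ is bounded, uniformly continuous and zero at the origin, which proves (a). Part (b) follows from
\[
\E|\lambda+\eta Z|^{2s}\le\lambda^{2s}+\eta^{2s}/\cos(\pi s),\qquad \lambda^2/(1+\lambda^2)\le\min(1,\lambda^{2s}).
\]
Finally, Proposition~\ref{prop:lag} gives $\|\widehat c_j-c_j\|_2\le Cj/\sqrt n$. Since $|c_j|\le1$ and $\rho^J=o(n^{-1/2})$, the norm in (c) is at most
\[
Cn^{-1/2}\sum_{j\le J}j|w_j|+\sum_{j>J}|w_j|=O(e^{\rho\Lambda}/\sqrt n)=O\{r_ne^{-(1-\rho)\Lambda}\}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:resolution}}
For (a), choose $f\in\cF$ with $I_f(\mu_0)\ne I_f(\mu_1)$. Take neighbourhoods of bounded mass on which the ranges of $I_f$ are a positive distance apart. By \eqref{eq:learn}, thresholding $T_n(f)/r_n$ separates them.

For (b) and (c), we use a dual form of the classical approximation bound for functions analytic in a strip \citep{akhiezer1956}.

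\begin{lemma}
\label{lem:strip}
Let $\sigma$ be a finite signed measure on $\mathbb R$, with total variation $\|\sigma\|$, whose Fourier transform vanishes on $[-2,2]$. Let $y\ge1$, and let $F$ be analytic with $|F|\le1$ on the closed strip $|\operatorname{Im}t|\le y$. Then
$|\int F\,d\sigma|\le2(1+2y)e^{-2y}\|\sigma\|$.
\end{lemma}
\begin{proof}
Poisson's formula for the strip gives $F=p*H$ on $\mathbb R$. Here $H(t)=\{F(t+iy)+F(t-iy)\}/2$, and $p$ is the even probability density with Fourier transform $1/\cosh(y\omega)$. This transform is decreasing and convex on $[2,\infty)$. Replace it on $[0,2]$ by its tangent at $2$, and extend evenly. By P\'olya's criterion, the result is the transform of a positive measure $p'$ of mass
\[
\{1+2y\tanh(2y)\}/\cosh(2y)\le2(1+2y)e^{-2y}.
\]
The measures $p*\sigma$ and $p'*\sigma$ have the same transform. Hence $|\int F\,d\sigma|=|\int H\,d(p'*\sigma)|\le|p'|\,\|\sigma\|$.
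\end{proof}

\paragraph{Step 1: the priors.}
Let $\mu_0\sim\mu_1$. Fix $0<\kappa\le1$ so small that the image $\mu_i^\kappa$ of $\mu_i$ under $t\mapsto t/(1+\kappa)^2$ lies in the interior of $\cU_i$, for $i=0,1$. In case (c), also require $\int t^{-2s}d\mu_i^\kappa<1$. Put $M=1+2\max_i|\mu_i|$ and $a=(4Mr_n)^{1/2}$. Take $n$ so large that $a^2\le\kappa/2$ and $\Lambda\ge2$.

Under prior $i$, cut $[0,\infty)$ into consecutive segments whose lengths $T_b$ are independent exponential variables with rate $\kappa$. Independently, each segment is inactive with probability $1-|\mu_i|/M\ge1/2$, and otherwise receives a mark $t_b$ according to the subprobability measure $\mu_i/M$. Its frequency is
\[
\ell_b=(1+\kappa)^2\Lambda/t_b\ \text{ if }0<t_b<\infty,\qquad
\ell_b=n\ \text{ if }t_b=0,\qquad
\ell_b=\sqrt\Lambda\ \text{ if }t_b=\infty .
\]
Set $h(x)=a\cos(\ell_bx+\theta_b)$ on active segments, with independent uniform phases $\theta_b$, and $h=0$ on inactive segments. Draw $\Gamma\sim\mathrm{Gamma}(n+1)$ independently. Given $(h,\Gamma)$, let $P$ be the law under which $X=U$ is uniform and $Y$ has conditional density
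\begin{equation}
1+h(\Gamma u)\operatorname{sgn}(y-1/2),\qquad0<y<1.
\label{eq:model}
\end{equation}
Write $p_u=\{1-h(\Gamma u)\}/2$ and $\bar p=\int_0^1p_u\,du$. Then $G_u(v)-v=(p_u-\bar p)\min\{v/\bar p,(1-v)/(1-\bar p)\}$. The square of the last factor integrates to $1/3$, so
\begin{equation}
\xi_k=\frac12\Big|\int_0^1h(\Gamma u)e^{-2\pi iku}\,du\Big|^2,\qquad k\neq0 .
\label{eq:xih}
\end{equation}

\paragraph{Step 2: the spectrum under the priors.}
In this step, restrict $h$ to $[0,\Gamma)$, truncate the last segment, and extend $h$ periodically. Let $B$ be the number of segments in $[0,\Gamma)$, and let $\sum'$ run over the active ones. In probability, $\Gamma/n\to1$ and $B/n\to\kappa$. The lengths and marks have a law free of $n$. By the law of large numbers and dominated convergence,
\begin{equation}
\frac1\Gamma{\sum}'T_bv_n(t_b)\to\frac1M\int v\,d\mu_i,
\qquad
\frac1\Gamma{\sum}'\min(T_b,1/\ell_b)\,v_n(t_b)\to0
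\label{eq:lln}
\end{equation}
in probability, whenever $v_n\to v$ pointwise with a $\mu_i$-integrable envelope. The second limit holds because $\ell_b\to\infty$ for each mark.

Let $\bar h$ be the mean of $h$ over a period, and put $E_n=\Gamma^{-1}\sum'\min(T_b,1/\ell_b)$. Then $|\bar h|\le2aE_n$ and $E_n\le1$. For $y\ge0$, the set of $x\in[0,\Gamma)$ for which $x+y$ leaves the segment of $x$ has measure at most $yB$. At the other points of an active segment,
\[
h(x)h(x+y)=\tfrac12a^2\{\cos(\ell_by)+\cos(2\ell_bx+\ell_by+2\theta_b)\}.
\]
Parseval's identity and \eqref{eq:xih} therefore give, uniformly in $y$,
\begin{align*}
\sum_{k\ne0}\xi_k\cos\frac{2\pi ky}\Gamma
&=\frac1{2\Gamma}\int_0^\Gamma h(x)h(x+y)\,dx-\frac{\bar h^2}2\\
&=\frac{Mr_n}{\Gamma}{\sum}'T_b\cos(\ell_by)+O\{r_n(yB/\Gamma+E_n)\}.
\end{align*}
At $y=0$ this shows that $|\mu_{n,P}|\to|\mu_i|$ in probability. Next fix $c>0$ and average over an exponential $y$ with mean $c/\Lambda$. This turns $\cos(\ell y)$ into $\{1+(c\ell/\Lambda)^2\}^{-1}$. Using $\Gamma/n\to1$ and \eqref{eq:lln}, we obtain
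\[
\int\frac{t^2}{t^2+c^2}\,d\mu_{n,P}\to\int\frac{t^2}{t^2+c^2}\,d\mu_i^\kappa
\]
in probability. These functions and the constants span a dense subspace of $C[0,\infty]$, by uniqueness of the Stieltjes transform. Thus $\mu_{n,P}\to\mu_i^\kappa$ in probability.

For (c), define $C_s$ by $|\ell|^{2s}=C_s\int_0^\infty4\sin^2(\ell y/2)y^{-1-2s}dy$. Then
\[
\sum_k\xi_k\Big|\frac{2\pi k}\Gamma\Big|^{2s}=\frac{C_s}{2\Gamma}\int_0^\infty y^{-1-2s}\int_0^\Gamma\{h(x+y)-h(x)\}^2\,dx\,dy .
\]
Points that leave their segment contribute at most $4a^2\min(\Gamma,yB)$ to the inner integral. Since $0<s<1/2$, their total contribution is $O_p(r_n)$. The remaining points of an active segment contribute at most $2a^2\sin^2(\ell_by/2)\{T_b+\min(T_b,1/\ell_b)\}$ to the inner integral. Hence
\[
\sum_k\xi_k\Big|\frac{2\pi k}\Gamma\Big|^{2s}\le\frac{Mr_n}\Gamma{\sum}'\ell_b^{2s}\{T_b+\min(T_b,1/\ell_b)\}+O_p(r_n).
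\]
Dividing by $r_n\Lambda^{2s}$ and using \eqref{eq:lln} gives $\int t^{-2s}d\mu_{n,P}\le\int t^{-2s}d\mu_i^\kappa+o_p(1)$. In both (b) and (c), prior $i$ therefore puts probability tending to one on hypothesis $i$.

\paragraph{Step 3: the ordered responses.}
Let $S_j$ be the sign of $Y-1/2$ in position $j$. We show that the two mixture laws of $(S_1,\dots,S_n)$ merge in total variation.

By the choice of $\Gamma$, the variables $\Gamma U_1<\dots<\Gamma U_n$ are distributed as the first $n$ points of a unit-rate Poisson process independent of the unrestricted function $h$. Thus $(S_1,\dots,S_n)$ is the beginning of an infinite sequence of conditionally independent signs, whose means are the values of $h$ at the Poisson points. This sequence is a concatenation of iid words, one for each segment. A word has length $m\ge0$ with probability $\kappa(1+\kappa)^{-m-1}$ under either prior. Given the length and the mark, the $m-1$ gaps between its points are independent exponential variables with rate $1+\kappa$.

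Fix $m$, a nonempty set $A\subset\{1,\dots,m\}$ of positions in the word, and a mark $0<t<\infty$. Expand each cosine into exponentials and average over the phase and the gaps. The conditional mean of $\prod_{j\in A}S_j$ is then $a^{|A|}F_A(t)$, where
\[
F_A(t)=2^{-|A|}\sum_{\substack{e\in\{-1,1\}^A\\ \sum_je_j=0}}\ \prod_{l=1}^{m-1}\frac{t}{t-i\,n_l(e)(1+\kappa)\Lambda},
\qquad n_l(e)=\sum_{j\in A,\ j>l}e_j .
\]
A factor with $n_l(e)=0$ equals one. Since $n_l(e)$ is an integer, every factor is analytic with modulus at most one on the strip
\[
|\operatorname{Im}t|\le(1+\kappa)\Lambda/2 .
\]
The same is true of $F_A$, whatever $m$ and $A$ are. The symmetry $e\mapsto-e$ shows that $F_A$ is even, and $F_A=0$ when $|A|$ is odd. Otherwise every product has a factor with $|n_l(e)|=1$, at $l=\max A-1$. Hence $F_A(0)=0$. The same factor shows that the conditional mean for the mark $0$, whose frequency is $n$, is at most $2a^{|A|}/n$ in absolute value.

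Restrict $\mu_1-\mu_0$ to $(0,\infty)$, symmetrize it, and add an atom at zero to make the total mass zero. The resulting measure $\sigma$ has Fourier transform $\Phi_{\mu_0}-\Phi_{\mu_1}=0$ on $[-2,2]$. Here we used $\mu_0\{\infty\}=\mu_1\{\infty\}$, which is equality of the transforms at $\omega=0$. For the same reason, the mark $\infty$ contributes equally under both priors. Apply Lemma~\ref{lem:strip} to $F_A$, and note that $1/n\le e^{-(1+\kappa)\Lambda}$. Given the length $m$, the means of $\prod_{j\in A}S_j$ under the two priors differ by at most
\[
a^{|A|}\epsilon_n,\qquad \epsilon_n=C\Lambda e^{-(1+\kappa)\Lambda},
\]
and they agree when $|A|\le1$.

Given its length $m$, every word has probability at least $2^{-m-1}$, because of the inactive segments. By Parseval's identity on $\{-1,1\}^m$, the conditional $\chi^2$ divergence between the two word laws is at most
\[
2\epsilon_n^2\sum_{|A|\ge2}a^{2|A|}\le\epsilon_n^2\,m^2a^4(1+a^2)^m .
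\]
Since $a^2\le\kappa/2$, averaging over $m\ge1$ shows that the divergence for a nonempty word is $O(a^4\epsilon_n^2)$. The first $n$ nonempty words are iid and determine $(S_1,\dots,S_n)$. The squared total variation distance between the two laws of this vector is therefore
\[
O(na^4\epsilon_n^2)=O(\Lambda^2e^{-2\kappa\Lambda})\to0,
\]
where we used $nr_n^2=e^{2\Lambda}$. Given the signs and the predictors, the responses are independent and uniform on the indicated halves of $(0,1)$. This proves (b) and (c) for tests that use $X$ only through its ranks.

\paragraph{Step 4: arbitrary tests.}
We remove the restriction by a Ramsey argument of the kind used by \citet{moran1985}. Fix $n$, $\epsilon>0$ and a test $\phi$, which we may take to be symmetric in the observations. For positive integers $x_1<\dots<x_n$ and $e\in\{-1,1\}^n$, let $\bar\phi(x,e)$ be the mean of $\phi$ when, independently, $X_j$ is uniform on $[x_j,x_j+1)$ and $Y_j$ is uniform on the half of $(0,1)$ indicated by $e_j$. Colour each $n$-subset $x$ by the vector $(\lfloor\bar\phi(x,e)/\epsilon\rfloor)_e$. There are finitely many colours. Ramsey's theorem gives integers $k_0<k_1<\cdots$ and a function $\phi^*:\{-1,1\}^n\to[0,1]$ such that $|\bar\phi(x,e)-\phi^*(e)|\le\epsilon$ for every $n$-subset $x$ of $\{k_0,k_1,\dots\}$.

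Fix $(h,\Gamma)$ and an integer $N$. Replace the predictor by $X=k_{\lfloor NU\rfloor}+NU-\lfloor NU\rfloor$. This map is strictly increasing, so the margin is continuous and the spectrum is unchanged. As $N\to\infty$, the probability that two observations share a cell of length $1/N$ tends to zero. Also, replacing $u\mapsto h(\Gamma u)$ by its cell averages changes the sample law by $o(1)$ in total variation. After this replacement, the fractional parts of the $X_j$ are independent of the cells and the responses. Hence
\[
\limsup_{N\to\infty}|\E\phi-\E\phi^*(S_1,\dots,S_n)|\le\epsilon .
\]
Whenever $(h,\Gamma)$ satisfies hypothesis $i$, the error probability of $\phi^*$ is thus at most $\epsilon$ plus the worst-case error probability of $\phi$ under that hypothesis. Average over the priors and use Steps 2 and 3. The two worst-case errors of $\phi$ sum to at least $1-2\epsilon-o(1)$, where the $o(1)$ term does not depend on $\phi$ or $\epsilon$. This completes the proof.\qed

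\section{Proofs of the minimax results}
We first record a consequence of Theorem~\ref{thm:resolution}. Let $\mu_0\sim\mu_1$, and suppose that $\mathcal P_n$ contains both hypotheses in part (b), or both in part (c), for some neighbourhoods. Then
\begin{equation}
\liminf_{n\to\infty}\cR_n(\mathcal P_n)/r_n\ge(|\mu_1|-|\mu_0|)/2 .
\label{eq:twopoint}
\end{equation}
Indeed, take $\epsilon>0$ with $\Delta=|\mu_1|-|\mu_0|-2\epsilon>0$, and shrink $\cU_i$ so that its masses are within $\epsilon$ of $|\mu_i|$. Given an estimator with maximum risk $R$, truncate $(\widehat\xi/r_n-|\mu_0|-\epsilon)/\Delta$ to $[0,1]$. Each error probability of this test is at most $R/(r_n\Delta)$, which gives \eqref{eq:twopoint}.

We also use the following approximation. Let $H$ be even, real, entire of exponential type at most $2$, and bounded on $\mathbb R$. For $0<\epsilon<1/2$, the function
\begin{equation}
H_\epsilon(t)=H\{(1-2\epsilon)t\}\sinc^2(\epsilon t)
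\label{eq:pw}
\end{equation}
is integrable and of type at most $2-2\epsilon$. By the Paley--Wiener theorem, $H_\epsilon\in\cF$. As $\epsilon\to0$, $H_\epsilon\to H$ pointwise on $\mathbb C$ and boundedly on $\mathbb R$. Take $H=\psi^2$, with $\psi$ bounded and admissible in \eqref{eq:beta}. For $\mu_0\sim\mu_1$ we obtain
\begin{equation}
|\mu_1|-|\mu_0|=\int_{[0,\infty)}\psi^2\,d(\mu_1-\mu_0)\le\int_{[0,\infty)}\psi^2\,d\mu_1 .
\label{eq:dual}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The lower bound holds for every $\delta>0$ by \eqref{eq:twopoint}. For the upper bound, fix $\epsilon>0$. The pairs in $\cM^2$ whose masses differ by at least $W(\cM)+\epsilon$ form a compact set containing no equivalent pair. Hence there are $f_1,\dots,f_m\in\cF$ and $0<\eta<\epsilon$ such that every such pair differs by more than $2\eta$ in some $I_{f_l}$.

Consider the measures $\mu\in\cM$ with $|I_{f_l}(\mu)-T_n(f_l)/r_n|\le\eta$ for all $l$. Estimate $\xi/r_n$ by the midpoint of the range of their masses, or by zero if there are none. For small $\delta$, each $P\in\mathcal P_{n,\delta}$ has a measure in $\cM$ whose mass and $m$ functionals are within $\eta/2$ of those of $\mu_{n,P}$. By \eqref{eq:learn}, that measure is retained with probability tending to one, uniformly in $P$. The error is then at most $W(\cM)/2+\epsilon$, and it is always bounded. This proves the first claim.

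For the band-limited class, apply \eqref{eq:dual} to $\psi(t)=\cos\{(t^2-\tau^2)^{1/2}\}/\cosh\tau$. This gives $W(\cM)\le1/\cosh^2\tau$. For the converse, use the absolutely convergent Fourier series
\[
\cosh(\tau\omega)=\sum_{j\in\mathbb Z}(-1)^jb_j\cos(j\pi\omega/2),\quad|\omega|\le2,
\qquad b_j=\frac{\tau\sinh(2\tau)}{2(\tau^2+j^2\pi^2/4)} .
\]
It gives $H(i\tau)=\sum_j(-1)^jb_jH(j\pi/2)$ for $H\in\cF$, and then for every $H$ covered by \eqref{eq:pw}. Take $H(y)=1-\cos\{\omega(\tau^2+y^2)^{1/2}\}$ with $0\le\omega\le2$, and put $t_j=(\tau^2+j^2\pi^2/4)^{1/2}\ge\tau$. We obtain $\sum_j(-1)^jb_j(1-\cos\omega t_j)=0$. Hence
\[
\sum_{j\text{ even}}b_j\delta_{t_j}\ \sim\ \sum_{j\text{ odd}}b_j\delta_{t_j}.
\]
Evaluating the series at $\omega=0$ and $\omega=2$ shows that these measures have masses $\cosh^2\tau$ and $\sinh^2\tau$. Dividing both by $\cosh^2\tau$ completes the proof.
\end{proof}

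\begin{lemma}[Extremal Sobolev pair]
\label{lem:pair}
For $m\ge1$, let
\[
e_m=\min_{\deg p\le m,\ p(0)=1}\ \max_{0\le x\le1}x^{s/2}|p(x)|,\qquad \beta_{s,m}=(2m)^se_m .
\]
There are finite measures $\mu_0\sim\mu_1$ on $(0,\infty)$ with $\int t^{-2s}d\mu_i\le1$ and $|\mu_1|-|\mu_0|=\beta_{s,m}^2$. Moreover, $0<\beta_{s,m}\le\beta_s\le1$ and $\beta_{s,m}\to\beta_s$.
\end{lemma}
\begin{proof}
Let $p_m$ be a real minimizer. The function $x^{s/2}p_m(x)$ takes the values $\pm e_m$ alternately at $m+1$ points $0<x_0<x_2<\dots<x_{2m}\le1$. Otherwise some polynomial $q$ of degree below $m$ would have the sign of $p_m$ at every extremal point, and $p_m-\epsilon xq$ would be better for small $\epsilon$. Choose zeros $x_1,x_3,\dots,x_{2m-1}$ of $p_m$ between consecutive alternation points. Lagrange interpolation gives positive numbers $a_l$ such that
\begin{equation}
q(0)=\sum_{l=0}^{2m}(-1)^la_lq(x_l)\qquad\text{whenever }\deg q\le2m.
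\label{eq:lagrange}
\end{equation}
Taking $q=1$ and $q=p_m^2$ yields $\sum_l(-1)^la_l=1$ and $\sum_{l\text{ even}}a_lx_l^{-s}=e_m^{-2}$. Now let $q$ interpolate $x^{-s}$ at the nodes. The $l$th divided difference of $x^{-s}$ has sign $(-1)^l$, so every term in Newton's formula for $q(0)$ is positive. Hence $\sum_{l\text{ odd}}a_lx_l^{-s}\le e_m^{-2}$.

We next move each node to the half-line. Write $x=\sin^2(\theta/2)$ with $0<\theta\le\pi$, and put
\[
Q_x=\sum_{j\in\mathbb Z}\sinc^2(\theta/2+\pi j)\,\delta_{m|\theta+2\pi j|}.
\]
Since $\sinc^2(y/2)$ is the Fourier transform of $(1-|u|)_+$, Poisson summation gives
\[
\int\cos(\omega t)\,dQ_x(t)=\sum_{k\in\mathbb Z}(1-|k-m\omega|)_+\cos(k\theta).
\]
Thus $Q_x$ is a probability measure. For $0\le\omega\le2$, the right side is a polynomial in $x$ of degree at most $2m$ that equals one at $x=0$. Define
\[
\mu_1=\beta_{s,m}^2\sum_{l\text{ even}}a_lQ_{x_l},\qquad
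\mu_0=\beta_{s,m}^2\sum_{l\text{ odd}}a_lQ_{x_l}.
\]
By \eqref{eq:lagrange}, $\mu_0\sim\mu_1$ and $|\mu_1|-|\mu_0|=\beta_{s,m}^2$. On the support of $Q_x$ we have $t\ge m\theta\ge2m\sqrt x$, so $\int t^{-2s}d\mu_i\le1$.

Inequality \eqref{eq:dual} now gives $\beta_{s,m}\le\beta_s$, and the choice $\psi=\sinc$ gives $\beta_s\le1$. Finally, $\psi_m(t)=p_m[\sin^2\{t/(2m)\}]$ is an even trigonometric polynomial of type at most one and period $2\pi m$. It satisfies $\psi_m(0)=1$ and
\[
|\psi_m(t)|\le\beta_{s,m}\,|2m\sin\{t/(2m)\}|^{-s}.
\]
The right side is at most $\pi^s$ on $[1/2,\pi m]$. Bernstein's inequality $\|\psi_m'\|_\infty\le\|\psi_m\|_\infty$ then gives $\|\psi_m\|_\infty\le2\pi^s$, and hence $|\psi_m(z)|\le2\pi^se^{|\operatorname{Im}z|}$. Apply Montel's theorem along a subsequence on which $\beta_{s,m}$ tends to its lower limit. The limit function is admissible in \eqref{eq:beta}, so $\beta_s\le\liminf_m\beta_{s,m}$.
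\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
Define $\Lambda>0$ by $e^\Lambda\Lambda^{2s}=L_nn^{1/2-2s}$, and put $r_n=e^\Lambda/\sqrt n=L_n(n\Lambda)^{-2s}$. Then $\Lambda\to\infty$ and $\Lambda/\log(L_nn^{1/2-2s})\to1$. Also $r_n\to0$, since $r_n\ge c>0$ along a subsequence would force $L_n\ge c'(n\log n)^{2s}$ there. Thus Condition~\ref{cond:signal} holds, and
\[
\cS(s,L_n)=\Big\{P:\int t^{-2s}d\mu_{n,P}\le1\Big\}.
\]
We must show that $\cR_n/r_n\to\beta_s^2/2$.

For the lower bound, multiply the pair in Lemma~\ref{lem:pair} by $1-\epsilon$. Theorem~\ref{thm:resolution}(c) and \eqref{eq:twopoint} give $\liminf\cR_n/r_n\ge(1-\epsilon)\beta_{s,m}^2/2$. Let $\epsilon\to0$ and $m\to\infty$.

For the upper bound, fix $A>\beta_s^2$. Applying \eqref{eq:pw} to the square of a nearly extremal $\psi$ gives $f\in\cF$ with $f\ge0$, $f(0)=1$ and $\sup_tt^{2s}f(t)<A$. For $\rho$ close enough to one, Proposition~\ref{prop:weights}(b) gives $q_n\ge0$ and
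\begin{equation}
0\le\sum_k\xi_kq_n(\lambda_k)\le Ar_n\qquad\text{for all }P\in\cS(s,L_n).
\label{eq:bias}
\end{equation}
By Proposition~\ref{prop:weights}(c), the estimator $T_n(f)+Ar_n/2$ has maximum risk at most $Ar_n/2+o(r_n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
In \eqref{eq:model}, take $\Gamma=1$ and $h(u)=a\cos(2\pi nu+\theta)$, with $a^2/4=\min\{1/4,L(2\pi n)^{-2s}\}$. By \eqref{eq:xih}, $\xi=a^2/4$ and $P\in\cS(s,L)$. By \eqref{eq:pair}, the conditional mean of $1-3|V_i-V_j|$ is $h(U_i)h(U_j)/2$. Averaged over the predictors and a uniform $\theta$, this is $\xi\,\E\cos\{2\pi n(U_j-U_i)\}$.

The beta density of $U_j-U_i$ is unimodal and bounded by $n$, so its total variation on $\mathbb R$ is at most $2n$. Integration by parts bounds the expected cosine by $1/\pi$. For some $\theta$, \eqref{eq:dkw} therefore gives $\E\widehat\xi\le\xi/\pi+6\E D_n$. The result follows because $\E D_n\le Cn^{-1/2}$.
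\end{proof}

\section{Proofs for Section~\ref{sec:free}}
Let $\nu_P=\sum_k\xi_k\delta_{\lambda_k}$. For $y\ge1$, let $\mathcal E(y)$ be the event that $|\widehat c_j-c_j|\le19j^2y/\sqrt n$ for all $j\le J$. By Proposition~\ref{prop:lag},
\begin{equation}
\Pp\{\mathcal E(y)^c\}\le4\sum_{j\ge1}e^{-2j^2y^2}\le5e^{-2y^2}.
\label{eq:event}
\end{equation}
Take $f$, $\rho$ and $q_n$ as in Proposition~\ref{prop:weights}. On $\mathcal E(y)$, every feasible $\nu$ with $|\nu|\le1$ satisfies
\begin{equation}
\Big|\int\{f(0)-q_n\}\,d(\nu-\nu_P)\Big|\le\frac{19(x+y)}{\sqrt n}\sum_{j\le J}j^2|w_j|+2\sum_{j>J}|w_j|\le C_{f,\rho}(x+y)\,r_ne^{-(1-\rho)\Lambda}.
\label{eq:feasible}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On $\mathcal E(x)$ the measure $\nu_P$ is feasible and has mass $\xi$. Part (a) follows from \eqref{eq:event}.

For (b), work on $\mathcal E(\Lambda)$, whose probability tends to one. Fix $\epsilon>0$. Suppose that, for infinitely many $n$, some sample in this event admits a feasible $\nu_n$ with $|\nu_n|<r_n\{\underline m(\mu)-\epsilon\}$. For large $n$ this mass is below $\xi(P_n)\le1$. Let $\mu_n'$ be the image of $\nu_n/r_n$ under $\lambda\mapsto\Lambda/\lambda$. The masses of $\mu_n'$ and $\mu_{n,P_n}$ are bounded. Hence \eqref{eq:feasible} and Proposition~\ref{prop:weights}(a) give $I_f(\mu_n')-I_f(\mu_{n,P_n})\to0$ for every $f\in\cF$. A weak limit point of $\mu_n'$ is then equivalent to $\mu$ and has mass at most $\underline m(\mu)-\epsilon$. This is a contradiction, and (b) follows.

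For (c), choose $\mu_0\sim\mu$ with $|\mu_0|=\underline m(\mu)$. Consider the test that rejects when $\widetilde\xi_n/r_n>\underline m(\mu)+\epsilon$. Its level is at most $\alpha$ on the neighbourhood $\{\mu':|\mu'|<\underline m(\mu)+\epsilon\}$ of $\mu_0$. By Theorem~\ref{thm:resolution}(b), its infimal power over $\{P:d(\mu_{n,P},\mu)<\epsilon\}$ is at most $\alpha+o(1)$. Letting $\epsilon$ decrease to zero sufficiently slowly with $n$ gives the required sequence $P_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:safe}]
The event $\mathcal E(x_n)$ fails with probability at most $5n^{-2}$, and on it $\xiL(x_n)\le\xi$. Since $x_n\to\infty$, the first claim follows.

For the second, take $L_n=L$, and take $r_n$, $A>\beta_s^2$ and $q_n\ge0$ from the proof of Theorem~\ref{thm:sobolev}. Here $\Lambda$ is of order $\log n$. On $\mathcal E(x_n)$, \eqref{eq:feasible} and \eqref{eq:bias} show that every feasible $\nu$ of mass at most one satisfies
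\[
|\nu|\ge\int(1-q_n)\,d\nu\ge\xi-Ar_n-o(r_n),
\]
uniformly over $\cS(s,L)$. On this event, therefore, $|\widehat\xi^*-\xi|\le(\xiB-\xi)_++Ar_n+o(r_n)$. The complementary event contributes $O(1/n)$ to the $L_2$ norm.

It remains to bound $(\xiB-\xi)_+$. Let $n'=K\lfloor n/K\rfloor$. Replacing the normalized ranks by the $V_i$ changes $\xiB$ by at most $6D_n$. Given the predictors, each $V_i$ affects the resulting statistic by at most $6/n'$, so its conditional variance is $O(1/n)$. By \eqref{eq:pair}, its conditional mean is at most $1-3\sum_{i\le n'}g(U_i)/n'$. This differs from $\xi$ by $O(n^{-1/2}+K/n)$ in $L_2$. Hence $\sup_P\|(\xiB-\xi)_+\|_2=O(n^{-1/2})=o(r_n)$. Letting $A\downarrow\beta_s^2$ completes the proof.
\end{proof}

\end{document}
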